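\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\F}{\mathcal{F}(\Theta)}
\newcommand{\post}{g^{\star}}
\newcommand{\lCBO}{\underline{\mathrm{CBO}}}
\newcommand{\uCBO}{\overline{\mathrm{CBO}}}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Direct Proof of the Maxitive Donsker-Varadhan Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Variational inference in possibility theory rests on the maxitive Donsker-Varadhan formula of Singh, Wongso, Houssineau and Ch\'erief-Abdellatif, which gives the values and the optimizers of two dual problems. Its original proof has four parts, and a shorter route goes through a divergence from the posterior. In this note, we read all four assertions off a single line of inequalities between ratios. The argument uses no divergence, approximating sequence or case distinction. Since it does not require a normalizable posterior, it also covers the losses with infinite marginal likelihood, which the theorem allows and the earlier arguments do not fully treat.
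\end{abstract}

\section{Introduction}

Variational inference (VI) replaces the computation of a Bayesian posterior by an optimization problem. Its justification is the formula of \citet{donsker1976}, in which the log-evidence is the optimal value and the posterior is the only optimizer. The usual proof identifies the gap between the objective and the log-evidence as a Kullback--Leibler divergence, and then appeals to the properties of that divergence.

Possibility theory \citep{zadeh1978} describes uncertainty by functions whose supremum, rather than integral, is one. \citet[Theorem~2]{singh2025} found the corresponding variational formula. It consists of a maximization and a minimization with a common value, solved respectively by the candidates below and above the posterior. The formula has since been related to information conservation \citep{houssineau2026} and applied to unlearning \citep{montcho2026}.

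The existing arguments resemble the probabilistic one in that they obtain the optimal value from the normalized posterior. This can be avoided in the maxitive setting, where the value is already determined by candidates that depend on neither the loss nor the prior: the indicators of single points and the constant function $1$.

\paragraph{Contributions.} We give a self-contained proof, a few lines long, of the full theorem of \citet{singh2025}, restated here as Theorem~\ref{thm:dv}. One chain of inequalities, evaluated at the candidates just mentioned, yields both optimal values, and its equality cases are the two sets of optimizers. The parameter set and the real-valued loss are arbitrary, candidates may vanish, and no supremum needs to be attained. The marginal likelihood may be infinite.

\paragraph{Outline.} Section~\ref{sec:primer} fixes the notation and Section~\ref{sec:existing} describes the existing arguments. Section~\ref{sec:formula} states the theorem and explains the simplification, and Section~\ref{sec:discussion} discusses its scope. Related work and the proof are in Appendices~\ref{app:related} and~\ref{app:proof}, respectively.

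\section{Primer on Possibility Functions}
\label{sec:primer}

Let $\Theta$ be a non-empty set. A \emph{possibility function} is a map $g:\Theta\to[0,1]$ with $\sup g=1$, and $\F$ denotes the set of these maps. Two examples are the constant function $\bm{1}$ and the indicator $\bm{1}_{\theta}$ of a point $\theta\in\Theta$. We write $f\preceq g$ when $f\le g$ everywhere. Suprema and infima without a subscript range over $\Theta$.

Since possibility functions may vanish, we compute in $[0,\infty]$ with the usual conventions: $\log 0=-\infty$, $\log\infty=\infty$, and $a/0=\infty$, $a/\infty=0$ for $0<a<\infty$. The logarithm is then an increasing bijection onto $[-\infty,\infty]$, so it commutes with suprema and infima. The map $t\mapsto a/t$ is decreasing and is its own inverse, so it exchanges them.

\section{Possibilistic Inference and the Existing Arguments}
\label{sec:existing}

Given a positive prior $\pi\in\F$ and a loss $\ell:\Theta\to\mathbb{R}$, set
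\begin{equation}
\label{eq:defs}
w\doteq e^{-\ell}\pi,\qquad Z\doteq\sup w,\qquad \post\doteq w/Z .
\end{equation}
The function $w$ takes its values in $(0,\infty)$, and $Z\in(0,\infty]$ is the \emph{maxitive marginal likelihood}. If $Z$ is finite, then $\post\in\F$ is the \emph{posterior}. Otherwise no posterior exists, and \eqref{eq:defs} gives $\post=0$. The lower and upper \emph{consistency bounds} of a candidate $g\in\F$ are
\begin{equation}
\label{eq:cbo}
\lCBO(g)\doteq\inf\Big\{-\ell-\log\frac{g}{\pi}\Big\},
\qquad
\uCBO(g)\doteq\sup\Big\{-\ell-\log\frac{g}{\pi}\Big\}.
\end{equation}
We know of two ways of optimizing these bounds, which we recall only for comparison.

\paragraph{The original proof.} \citet[Appendix~D.1]{singh2025} show that $\lCBO(g)\le\log Z$ in two cases, using a mode of $g$ if there is one and a sequence of approximate modes otherwise. They deduce $\uCBO(g)\ge\log Z$ from $g\le1$, and substitute $g=\post$ to see that both inequalities are sharp. Each set of optimizers is then found by a double inclusion.

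\paragraph{The route via max-relative entropy.} For finite $Z$, the same paper records the decompositions
\begin{equation}
\label{eq:decomposition}
\lCBO(g)=\log Z-D_{\max}(g\,\|\,\post),
\qquad
\uCBO(g)=\log Z+D_{\max}(\post\,\|\,g),
\end{equation}
where $D_{\max}(f\,\|\,g)\doteq\sup\log(f/g)$; see also \citet[Section~4.3]{houssineau2026} and \citet[Section~4.2]{montcho2026}. They reduce the theorem to showing that $D_{\max}(f\,\|\,g)\ge0$, with equality exactly when $f\preceq g$. This is the shortest earlier route known to us.

The non-negativity still needs a proof, as it amounts to the bounds of the theorem in the case $Z=1$. \citet[Section~3]{ni2026} argue that one possibility function cannot be strictly smaller than another at every point. That argument is valid when suprema are attained, but does not extend to the present setting: on $(0,1)$, both $\theta\mapsto\theta^2$ and $\theta\mapsto\theta$ are possibility functions.

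\section{The Maxitive Donsker-Varadhan Formula via Ratios}
\label{sec:formula}

We now state the result of \citet{singh2025} in the notation of \eqref{eq:defs} and \eqref{eq:cbo}.

\begin{theorem}[Maxitive Donsker-Varadhan formula]
\label{thm:dv}
For every positive $\pi\in\F$ and every $\ell:\Theta\to\mathbb{R}$, the optimal values are
\begin{equation}
\label{eq:values}
\sup_{g\in\F}\lCBO(g)=\log Z=\inf_{g\in\F}\uCBO(g),
\end{equation}
and the sets of optimizers are
\begin{subequations}
\label{eq:optimizers}
\begin{align}
\argmax_{g\in\F}\lCBO(g)&=\{g\in\F: g\preceq\post\},\\
\argmin_{g\in\F}\uCBO(g)&=\{g\in\F: \post\preceq g\}.
\end{align}
\end{subequations}
\end{theorem}

The proof, in Appendix~\ref{app:proof}, bounds the ratio $w/g$ by replacing either its numerator or its denominator by its supremum. It shortens the existing arguments in three places.

\textbf{Bounding the objectives:} Once $w$ has been replaced by the constant $Z$, the only quantity left to compute is $\inf(1/g)$, which is $1$ by normalization. No point at which $g$ is large has to be chosen, so modes and approximate modes play no part.

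\textbf{Reaching the optimal value:} We test the bounds on $\bm{1}_{\theta}$ and $\bm{1}$, which belong to $\F$ whatever the loss. By contrast, $\post$ is a candidate only when $Z<\infty$, so neither argument of Section~\ref{sec:existing} gives the first equality in \eqref{eq:values} when $Z=\infty$. This case occurs for the prior $\bm{1}$ and a single Gaussian observation with unknown mean and variance.

\textbf{Identifying the optimizers:} An infimum is at least $Z$ exactly when all of its terms are, and dually for a supremum. Optimality is therefore already a pointwise inequality, and rearranging it gives \eqref{eq:optimizers}. This replaces the double inclusions of the first argument, and the decompositions and equality case of $D_{\max}$ in the second.

\begin{remark}
If $Z<\infty$, then \eqref{eq:optimizers} shows that both optima are attained and that $\post$ is the only common optimizer. If $Z=\infty$, it says that the lower bound has no maximizer and that every candidate minimizes the upper bound, which is identically $+\infty$.
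\end{remark}

\begin{remark}
The extension to priors with zeros, noted by \citet{singh2025}, is Theorem~\ref{thm:dv} applied on $\Theta_{\pi}\doteq\{\pi>0\}$. Indeed, restriction identifies the possibility functions supported in $\Theta_{\pi}$ with $\mathcal{F}(\Theta_{\pi})$.
\end{remark}

\section{Discussion}
\label{sec:discussion}

Written without logarithms, the maxitive Donsker-Varadhan formula expresses the fact that a ratio of suprema, $\sup w/\sup g$, lies between the infimum and the supremum of the pointwise ratios $w/g$. The max-relative entropy remains the natural measure of the gap when the optimization is restricted to a tractable family, but the formula does not depend on it. The signs and the equality cases of the two gaps in \eqref{eq:decomposition} now follow from the theorem.

\paragraph{Limitations.} The theorem is elementary, and so are all the steps used here; our contribution is their arrangement, together with the case $Z=\infty$. The saving is large relative to the original proof and smaller relative to the divergence route, which is itself short once non-negativity has been proved. We do not address the exponential-family results or the optimizers for neural networks in \citet{singh2025}.

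\begin{thebibliography}{9}

\bibitem[Cohen et~al.(2004)]{cohen2004}
Cohen, G., Gaubert, S., and Quadrat, J.-P. (2004).
Duality and separation theorems in idempotent semimodules.
\emph{Linear Algebra and its Applications}, 379:395--422. arXiv:math/0212294.

\bibitem[Datta(2009)]{datta2009}
Datta, N. (2009).
Min- and max-relative entropies and a new entanglement monotone.
\emph{IEEE Transactions on Information Theory}, 55(6):2816--2826. arXiv:0803.2770.

\bibitem[Donsker and Varadhan(1976)]{donsker1976}
Donsker, M.~D. and Varadhan, S.~R.~S. (1976).
Asymptotic evaluation of certain Markov process expectations for large time, III.
\emph{Communications on Pure and Applied Mathematics}, 29:389--461.

\bibitem[Houssineau and Ch\'erief-Abdellatif(2026)]{houssineau2026}
Houssineau, J. and Ch\'erief-Abdellatif, B.-E. (2026).
From Bayes' rule to Bayes rules: Optimal information processing and axiomatic foundations beyond probability.
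arXiv:2607.08019.

\bibitem[Montcho et~al.(2026)]{montcho2026}
Montcho, H., Rue, H., and Filippone, M. (2026).
Coherent information deletion: Bayesian, generalized Bayesian and possibilistic unlearning.
arXiv:2602.09061.

\bibitem[Ni et~al.(2026)]{ni2026}
Ni, Y., Houssineau, J., Ong, Y.-S., and Koniusz, P. (2026).
Possibilistic predictive uncertainty for deep learning.
arXiv:2605.00600.

\bibitem[Singh et~al.(2025)]{singh2025}
Singh, J., Wongso, S., Houssineau, J., and Ch\'erief-Abdellatif, B.-E. (2025).
Maxitive Donsker-Varadhan formulation for possibilistic variational inference.
arXiv:2511.21223.

\bibitem[Zadeh(1978)]{zadeh1978}
Zadeh, L.~A. (1978).
Fuzzy sets as a basis for a theory of possibility.
\emph{Fuzzy Sets and Systems}, 1(1):3--28.

\end{thebibliography}

\appendix

\section{Related Work}
\label{app:related}

\textbf{Possibilistic Variational Inference.} The theorem and the consistency bounds are due to \citet{singh2025}, and the last inequality in \eqref{eq:chain} below is the same as in their proof. The closest later work is that of \citet[Section~4.3]{houssineau2026}. For losses bounded below, they match the two sets of optimizers with the two signs of a pointwise information imbalance, equal to $\log Z-\log(w/g)$. Our final step is this pointwise reading of optimality in multiplicative form.

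\textbf{Ratio Bounds and Residuation.} The chain \eqref{eq:chain} is the analogue for suprema of the classical mediant inequality $\min_i a_i/b_i\le\sum_i a_i/\sum_i b_i\le\max_i a_i/b_i$ for positive numbers. Passing between a bound on an extremal ratio and a pointwise domination is also standard. It is called residuation in max-plus algebra \citep[Section~2.2 and Example~7]{cohen2004}, and it underlies the definition of the quantum max-relative entropy \citep{datta2009}. No result from these works is needed in the proof.

\section{Proof of Theorem~\ref{thm:dv}}
\label{app:proof}

\begin{proof}
The expression in braces in \eqref{eq:cbo} is $\log(w/g)$, so we may drop the logarithms and optimize $\inf(w/g)$ and $\sup(w/g)$. For every $g\in\F$, since $w\le Z$ and $\sup g=1$,
\begin{equation}
\label{eq:chain}
\inf\frac{w}{g}\;\le\;Z\inf\frac{1}{g}\;=\;Z\;=\;\sup w\;\le\;\sup\frac{w}{g}.
\end{equation}
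The left end equals $w(\theta)$ at $g=\bm{1}_{\theta}$, so its supremum over $g$ is $Z$. The right end equals $Z$ at $g=\bm{1}$, so its infimum over $g$ is $Z$. This proves \eqref{eq:values}.

It follows that $g$ maximizes the left end if and only if $w/g\ge Z$ everywhere, that is, $g\preceq w/Z$. Likewise, $g$ minimizes the right end if and only if $w/g\le Z$ everywhere, that is, $w/Z\preceq g$. This proves \eqref{eq:optimizers}.
\end{proof}

\end{document}
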